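# A Doubly Logarithmic Price of Smoothness for Geodesically Convex Losses with Bounded Gradient Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shu, Jiang, Shi and Wang analyzed proximal methods on Hadamard manifolds without bounding the curvature or the domain. Their deterministic rate needs no smoothness. Their stochastic rate, for geodesically convex losses with gradient variance at most $\sigma^2$, needs an $L$-smooth expected loss and degrades linearly in $L$.

In this work, we determine how much of this dependence is necessary, in the worst case over Hadamard manifolds of all dimensions. Let $R$ bound the initial distance to a minimizer, and suppose $\kappa=LR/\sigma\ge1$. We construct a family of high-dimensional Euclidean problems on which every estimator, even one that sees $T$ sampled losses in full, has worst-case expected error at least $\frac{\sigma R}{32\sqrt T}\kappa^{1/(2^{T+1}-1)}$. With exact proximal steps and a new step size schedule, the last iterate of the stochastic proximal method attains the same power of $\kappa$ on every Hadamard manifold. For $\kappa\ge4$, the worst-case number of samples needed for expected error $\varepsilon\le\sigma R$ is $\Theta(\sigma^2R^2/\varepsilon^2+\log\log\kappa)$.

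## 1 Introduction

Many estimation problems on curved spaces, such as the computation of means and medians, ask for the minimizer of an expected loss that is convex along geodesics ($g$-convex). A basic goal is to identify which features of the space and of the losses govern the number of samples required.

We study the problem

$$
\min_{x\in\mathcal M}F(x),\qquad F(x)=\mathbb E f(x;\xi),
$$

where $\mathcal M$ is a Hadamard manifold and each loss $f(\cdot;\xi)$ is differentiable and $g$-convex. A starting point $x_0$ lies within distance $R$ of a minimizer, and $F^*$ denotes the minimum value. The analysis of Zhang and Sra [2] requires a curvature lower bound and a bounded domain. Shu, Jiang, Shi and Wang [1] dispensed with both by using proximal steps.

**Proposition 1 (Theorems 1 and 2 in [1]).**

1. *The proximal method applied to $F$ with step size $\eta$ satisfies $F(x_T)-F^*\le R^2/(\eta T)$.*
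2. *Suppose the stochastic gradients have variance at most $\sigma^2$ at every point, and $F$ is strongly $g$-convex and $L$-smooth. For the stochastic proximal method with $\eta_t=1/(2L\sqrt t)$, a weighted average of the first $T$ expected errors is*
$$
O\!\left(\frac{LR^2+L^{-1}\sigma^2\log(T+1)}{\sqrt T}\right).
$$

In the second part we quote the scaling in $L$ that the proof in [1] gives. The two parts differ in an important respect:

- The deterministic bound places no limit on how steep or how sharply bent $F$ is.
- The stochastic bound is at least of order $\kappa\cdot\sigma R/\sqrt T$, where $\kappa:=LR/\sigma$. It becomes vacuous as $L\to\infty$, however small the noise.

A proximal step copes with a stiff function at no extra cost in samples, so one might expect $L$ to be an artifact of the proof. The following example, made precise in Section 3, shows the obstacle.

**Example 1.** Fix a large $A$, and write points of $\mathbb R^{N+1}$ as $(x^0,\dots,x^N)$. A sample $\xi$, uniform on $\{1,\dots,N\}$, supplies the equations

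$$
A(x^0-1)-x^\xi=0,\qquad A^2x^j=0\quad(j\ne0,\xi).
$$

Its loss is a smoothed norm of their residual. The gradient variance stays bounded when $N$ is large, because any one stiff equation is rarely missing.

The unit vector $e_0$ solves every system. System $\xi$ has a second unit solution, the mirror image of $e_0$ in the hyperplane orthogonal to $e_0+Ae_\xi$. After a random rotation, one sample cannot tell which solution the other systems share. Hedging between them leaves $|x^\xi|$ of order $1/A$, which nearly every other sample multiplies by $A^2$. The error is thus of order $A$, while the smoothness constant can be kept of order $A^3$.

This leads to the following question.

> *If every loss is $g$-convex and the gradient variance is bounded, how must the error after $T$ samples depend on the smoothness constant?* **(Q)**

We answer **(Q)** in the worst case over Hadamard manifolds of all dimensions. The statements below assume differentiable $g$-convex losses, variance at most $\sigma^2$, an $L$-smooth $F$, and $\kappa\ge1$.

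For lower bounds:

- In Euclidean space of dimension $(\kappa+T)^{O(T)}$, every estimator that sees $T$ sampled losses in full has worst-case expected error at least
$$
\frac{\sigma R}{32\sqrt T}\,\kappa^{1/(2^{T+1}-1)}
$$
(Theorem 1). The hard problems are strongly convex, so they satisfy all hypotheses of Proposition 1(2). Hence no method has a finite dimension-free guarantee once the bound on $L$ is dropped.

For upper bounds:

- On every Hadamard manifold, the stochastic proximal method of [1], with exact steps and new step sizes, has expected last-iterate error at most $10\sigma R\,\kappa^{1/(2^{T+1}-1)}$ (Theorem 2). The exponent of $\kappa$ is therefore exact for every $T$.
- A schedule that does not use $L$ gives expected error at most $\frac{15}{\sqrt T}\big(\sigma R+LR^2\,2^{-2^{T/2}}\big)$.

For $\kappa\ge4$ and $\varepsilon\le\sigma R$, these theorems determine the sample complexity up to universal constants (Corollary 1). Table 1 compares the result with earlier bounds.

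| | Space | Use of each sample | Samples for error $\varepsilon$ |
|---|---|---|---|
| Shu et al. [1] | Hadamard | one proximal step | $\widetilde O\big((LR^2+\sigma^2/L)^2/\varepsilon^2\big)$ |
| Liu and Tong [14] | Euclidean | whole loss | $O\big(\sigma^2R^2/\varepsilon^2+LR^2/\varepsilon\big)$ |
| Lan [11] | Euclidean | one gradient | $O\big(\sigma^2R^2/\varepsilon^2+\sqrt{LR^2/\varepsilon}\big)$ |
| Foster et al. [13]$^\dagger$ | Euclidean | whole loss | $O\big(\sigma^2R^2\varepsilon^{-2}\log^3(LR^2/\varepsilon)\big)$ |
| **This work, upper bound** | Hadamard | one proximal step | $O\big(\sigma^2R^2/\varepsilon^2+\log\log\kappa\big)$ |
| **This work, lower bound** | Euclidean, high dimension | whole loss | $\Omega\big(\sigma^2R^2/\varepsilon^2+\log\log\kappa\big)$ |

*Table 1. Dimension-free bounds for convex losses with bounded gradient variance and a smooth expectation. The last two rows assume $\kappa\ge4$ and $\varepsilon\le\sigma R$. The row marked $\dagger$ concerns a different target, an expected gradient norm of at most $\varepsilon/R$.*

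### 1.1 Prior Arts

Stochastic proximal methods in spaces of nonpositive curvature were studied by Bačák [4] and by Ohta and Pálfia [5]; see Pischke [6] for recent convergence results. Lower bounds for $g$-convex optimization have mostly measured the cost of curvature for gradient oracles [7, 8, 9]. The obstruction found here is statistical and is already present in flat space.

In Euclidean space, stochastic gradient oracles force a polynomial dependence on $L$ [10, 11]. When whole losses are observed, the classical dimension-free theory assumes that they are Lipschitz [12]. The closest work to ours is that of Foster et al. [13], who use the same sampling model with bounded variance. They show that a polylogarithmic dependence on $L$ suffices to make the gradient small, and their sample lower bound does not depend on $L$.

Liu and Tong [14] show that, without any smoothness or Lipschitz constant, regularized empirical minimization lands *close to* a nearly optimal point. Theorem 1 shows that no estimator can turn this into a dimension-free bound on the error itself. To our knowledge, no published lower bound on the error in this model grows with $L$.

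Several ingredients of our proofs have precedents. Randomly rotated chains of differences, split among the components of a sum, were used by Woodworth and Srebro [15] to bound oracle calls. We use a lattice of subsets and an exact reflection symmetry, which allows unlimited access to the sampled losses.

For the upper bound, evaluating the noise at a population minimizer comes from analyses of empirical minimization [13, 14]. Davis and Drusvyatskiy [16] used the Moreau envelope as a potential. Moving comparison points and linearly decaying steps appear in Zamani and Glineur [17], and [18] gives recent Euclidean last-iterate bounds for stochastic proximal methods. Geometrically shrinking steps localize the solution in [19], whereas our steps shrink doubly exponentially. Similar exponents arise in batched bandits [20].

Section 2 fixes the model. Section 3 proves the lower bound, and Section 4 proves the upper bound and combines the two. Two elementary facts are proved in the Appendix.

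## 2 Stochastic Problems on Hadamard Manifolds

### 2.1 Notations and Quasilinearization

Let $\mathcal M$ be a finite-dimensional Hadamard manifold with distance $d$. A differentiable function $\varphi$ is $\mu$-strongly $g$-convex if

$$
\varphi(z)\ge\varphi(y)+\langle\operatorname{grad}\varphi(y),\operatorname{Exp}_y^{-1}z\rangle_y+\frac\mu2d^2(y,z)\qquad\text{for all }y,z.
$$

It is $g$-convex if this holds with $\mu=0$. It is $L$-smooth if the reverse inequality holds with $L$ in place of $\mu$.

The quasilinearized inner product of Berg and Nikolaev [3] satisfies the standard comparison inequality [1, Lemma 2]

$$
\langle\overrightarrow{yx},\overrightarrow{yz}\rangle:=\frac{d^2(y,x)+d^2(y,z)-d^2(x,z)}2\le\langle\operatorname{Exp}_y^{-1}x,\operatorname{Exp}_y^{-1}z\rangle_y .
$$

The gradient of $\frac12d^2(x,\cdot)$ at $y$ is $-\operatorname{Exp}_y^{-1}x$, so this inequality says that $\frac12d^2(x,\cdot)$ is $1$-strongly $g$-convex.

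Consequently, for $g$-convex $\varphi$ and $\lambda>0$, the function $\varphi+d^2(x,\cdot)/(2\lambda)$ is $(1/\lambda)$-strongly $g$-convex and has a unique minimizer. Its minimum value is the Moreau envelope

$$
\varphi_\lambda(x)=\min_z\Big\{\varphi(z)+\frac{d^2(x,z)}{2\lambda}\Big\}.
$$

### 2.2 The Sampling Model

Throughout, $L,\sigma,R>0$ and $\kappa=LR/\sigma$.

**Assumption 1.** The loss $f(x;\xi)$ is measurable in $\xi$, and differentiable and $g$-convex in $x$. The expectation $F$ is finite and differentiable, and it has a minimizer $x^*$ with $d(x_0,x^*)\le R$. For every $x\in\mathcal M$,

$$
\mathbb E\operatorname{grad}f(x;\xi)=\operatorname{grad}F(x),\qquad
\mathbb E\|\operatorname{grad}f(x;\xi)-\operatorname{grad}F(x)\|^2\le\sigma^2 .
$$

The last condition is equivalent to the variance assumption of [1].

**Definition 1 (minimax error).** An *estimator* knows $\mathcal M,x_0,L,\sigma,R$. It receives $T\ge1$ independent losses $f(\cdot;\xi_1),\dots,f(\cdot;\xi_T)$ as functions on all of $\mathcal M$. Its output $\hat x$ is any measurable function of these losses and of an independent random seed. We set

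$$
\mathcal E_T=\sup_{(\mathcal M,x_0)}\ \inf_{\hat x}\ \sup\ \big(\mathbb EF(\hat x)-F^*\big).
$$

The inner supremum is over all problems that satisfy Assumption 1 and have an $L$-smooth $F$.

An estimator may thus reuse samples and evaluate any number of gradients or proximal maps.

## 3 A Lower Bound for All Estimators

**Theorem 1.** *Let $T\ge1$ and $\kappa\ge1$, and put*

$$
\Delta=\frac{\sigma R}{32\sqrt T}\,\kappa^{1/(2^{T+1}-1)}.
$$

*For some $n\le(100(\kappa+T)^2+2)^T$ there is a family of problems on $\mathbb R^n$, with $x_0=0$, that has the following properties.*

1. *Each problem satisfies Assumption 1 and has an $L$-smooth $F$. It has finitely many losses, all $(2\Delta/R^2)$-strongly convex. If $\kappa\ge2\sqrt T$, every loss is also $L$-smooth.*
2. *Every estimator that uses $T$ samples has $\mathbb EF(\hat x)-F^*\ge\Delta$ on some problem of the family.*

It suffices to treat $\sigma=R=1$ and $L=\kappa$. The general case follows on replacing $f(x;\xi)$ by $\sigma Rf(x/R;\xi)$.

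### 3.1 The Construction

Set

$$
A=\kappa^{1/(2^{T+1}-1)},\qquad b_k=\frac{A^{2^k}}{\sqrt T}\quad(0\le k\le T),\qquad a=b_0,\qquad N=\lceil100(\kappa+T)^2\rceil .
$$

The weights $b_k$ are nondecreasing, and $b_T^2/a=\kappa/\sqrt T$.

Let $\mathcal S$ be the collection of subsets of $[N]=\{1,\dots,N\}$ with at most $T$ elements. We work in $\mathbb R^{\mathcal S}$, which has dimension $n\le(N+1)^T$. Let $e_\emptyset$ be the basis vector of the empty set. For $\xi\in[N]$, define linear maps by

$$
(By)_S=b_{|S|}y_S,\qquad
(P_\xi y)_S=\begin{cases}y_S,&\xi\in S,\\0,&\text{otherwise},\end{cases}\qquad
(J_\xi y)_S=\begin{cases}y_{S\cup\{\xi\}},&\xi\notin S,\ |S|<T,\\0,&\text{otherwise},\end{cases}
$$

and put

$$
B_\xi=B(I-P_\xi)-J_\xi .
$$

Thus $B_\xi$ deletes the rows of $B$ whose index contains $\xi$. It couples every other coordinate $S$ with $|S|<T$ to the coordinate $S\cup\{\xi\}$.

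Let $H(w)=\psi(\|w\|)$ be the Huber function, where

$$
\psi(r)=\begin{cases}r^2/(2a),&0\le r\le a,\\ r-a/2,&r\ge a.\end{cases}
$$

With $\xi$ uniform on $[N]$, the losses are

$$
f(x;\xi)=\frac12H\big(B_\xi(x-e_\emptyset)\big)+\frac\mu2\|x\|^2,\qquad 0\le\mu\le\frac a{16}. \tag{1}
$$

They are differentiable and $\mu$-strongly convex. Theorem 1 uses $\mu=a/16$, and Section 4.2 uses $\mu=0$.

For a random vector $Z$, write $\|Z\|_{L^2}=(\mathbb E\|Z\|^2)^{1/2}$. Define

$$
\beta=\sqrt{b_T^2+1},\qquad \gamma=\frac\beta a\sqrt{\frac TN}.
$$

The choice of $N$ gives

$$
\gamma\le\beta\gamma=\frac{\kappa+T/A}{\sqrt N}\le\frac1{10}. \tag{2}
$$

The first lemma says that $B_\xi$ is close to $B$ on any vector chosen before $\xi$ is drawn.

**Lemma 1.** *For every $\xi$, $\|J_\xi\|\le1$ and $\|B_\xi\|\le\beta$. For every fixed $y$,*

$$
\|P_\xi y\|_{L^2}\le\sqrt{T/N}\,\|y\|,\qquad \|(B_\xi-B)y\|_{L^2}\le\gamma\|By\|.
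$$

*Proof.* The map $J_\xi$ moves each coordinate whose index contains $\xi$ to a distinct coordinate whose index does not. Hence $\|J_\xi y\|=\|P_\xi y\|$. By Cauchy–Schwarz,

$$
\|B_\xi y\|\le b_T\|(I-P_\xi)y\|+\|P_\xi y\|\le\beta\|y\|.
$$

Next, $\mathbb E\|P_\xi y\|^2=\sum_S(|S|/N)y_S^2\le(T/N)\|y\|^2$.

Finally, $(B-B_\xi)y=BP_\xi y+J_\xi y$, and the two terms have disjoint supports. So $\|(B-B_\xi)y\|\le\beta\|P_\xi y\|$. Combine this with the previous bound and $\|y\|\le\|By\|/a$. ∎

**Lemma 2.** *The losses (1) satisfy Assumption 1 with $x_0=0$ and $\sigma=R=1$. Moreover, $F^*\le\mu/2$ and $F$ is $\kappa$-smooth. If $\kappa\ge2\sqrt T$, every loss is $\kappa$-smooth. If $\mu=0$, then $F$ is $A^{2^T}$-Lipschitz.*

*Proof.* **Variance.** Fix $x$, and put $y=x-e_\emptyset$ and $u=\nabla H(By)$. The vector $u$ does not depend on $\xi$, and $\|u\|\le1$. Since $B_\xi^\top=B-BP_\xi-J_\xi^\top$,

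$$
B_\xi^\top\nabla H(B_\xi y)-Bu
=B_\xi^\top\big(\nabla H(B_\xi y)-u\big)-BP_\xi u-J_\xi^\top u. \tag{3}
$$

We bound the three terms in $L^2$. By Proposition 3 in the Appendix and Lemma 1, the first is at most

$$
\beta\cdot\frac{2\|(B_\xi-B)y\|_{L^2}}{\max\{a,\|By\|\}}\le2\beta\gamma .
$$

The second is at most $b_T\sqrt{T/N}\le a\gamma\le\beta\gamma$. The third is at most $1$.

By (2), the vector (3) has $L^2$ norm at most $1.3$. Thus $\nabla f(x;\xi)$ is within $L^2$ distance $0.65$ of the deterministic vector $\frac12Bu+\mu x$. The mean is the best constant approximation in $L^2$, so the variance is at most $1$.

**Minimizer.** We have $F(e_\emptyset)=\mu/2$ and $F(x)\ge\frac\mu2\|x\|^2$. If $\mu>0$, the minimizer therefore has norm at most $1$. If $\mu=0$, then $e_\emptyset$ is a minimizer.

**Smoothness.** The gradient of $H$ is $(1/a)$-Lipschitz, so for every vector $s$,

$$
f(x+s;\xi)\le f(x;\xi)+\langle\nabla f(x;\xi),s\rangle+\frac{\|B_\xi s\|^2}{4a}+\frac\mu2\|s\|^2 .
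$$

Lemma 1 and (2) give $\|B_\xi s\|_{L^2}\le1.1\,b_T\|s\|$. Also $\mu\le a/16\le\kappa/16$. Hence $F$ is smooth with constant

$$
\frac{1.21\,b_T^2}{2a}+\mu\le0.605\,\kappa+\frac\kappa{16}\le\kappa .
$$

Each loss is smooth with constant

$$
\frac{\beta^2}{2a}+\mu=\frac{\kappa}{2\sqrt T}+\frac{\sqrt T}{2A}+\mu,
$$

which is at most $\kappa$ when $\kappa\ge2\sqrt T$.

**Lipschitz constant.** The function $H$ is $1$-Lipschitz. For $\mu=0$, it follows that

$$
|F(x+s)-F(x)|\le\tfrac12\mathbb E\|B_\xi s\|\le b_T\|s\|\le A^{2^T}\|s\|.\qquad∎
$$

### 3.2 A Direction That the Samples Miss

Any $T$ of the matrices $B_\xi$ have a common null vector. The weights are chosen so that $F$ is large on the whole hyperplane orthogonal to that vector.

**Lemma 3.** *Let $\Xi\subseteq[N]$ have exactly $T$ elements. Define $v\in\mathbb R^{\mathcal S}$ by*

$$
v_S=\begin{cases}\pi_{|S|},&S\subseteq\Xi,\\0,&\text{otherwise},\end{cases}
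\qquad \pi_k=A^{2^k-1}T^{-k/2}.
$$

*Then $B_\xi v=0$ for all $\xi\in\Xi$. Moreover, $F(x)-F^*\ge a/32$ whenever $\langle x,v\rangle=0$.*

*Proof.* Let $\xi\in\Xi$, and consider the coordinate $S$ of $B_\xi v$.

- If $\xi\in S$, that row of $B_\xi$ is zero.
- If $\xi\notin S$ and $S\not\subseteq\Xi$, the row involves only coordinates at which $v$ vanishes.
- If $\xi\notin S$ and $S\subseteq\Xi$, then $k=|S|<T$, and the coordinate equals $b_k\pi_k-\pi_{k+1}=0$.

This proves the first claim.

For the second, note that $\pi_k/b_k=T^{-k/2}/a$. Therefore

$$
\|B^{-1}v\|^2=\frac1{a^2}\sum_{k=0}^T\binom TkT^{-k}=\frac{(1+1/T)^T}{a^2}\le\frac3{a^2}.
$$

Let $\langle x,v\rangle=0$ and $y=x-e_\emptyset$. Since $v_\emptyset=1$,

$$
1=|\langle y,v\rangle|=|\langle By,B^{-1}v\rangle|\le\frac{\sqrt3}{a}\|By\|.
$$

Lemma 1 and (2) now give

$$
\mathbb E\|B_\xi y\|\ge(1-\gamma)\|By\|\ge\frac{0.9\,a}{\sqrt3}\ge\frac a2 .
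$$

The function $\psi$ is convex and nondecreasing. By Jensen's inequality, $F(x)\ge\frac12\psi(a/2)=a/16$. Finally, $F^*\le\mu/2\le a/32$. ∎

*Proof of Theorem 1.* Take $\mu=a/16$. For each orthogonal matrix $U\in O(n)$, consider the problem with losses

$$
f^U(x;\xi)=f(U^\top x;\xi).
$$

Its objective is $F(U^\top x)$, with minimum $F^*$. Since $\Delta=a/32$, Lemma 2 gives the first assertion.

Fix an estimator, its random seed, and the indices $\xi_1,\dots,\xi_T$. Choose a $T$-element set $\Xi\subseteq[N]$ containing these indices. Let $v$ be as in Lemma 3, and let

$$
Q=I-\frac{2vv^\top}{\|v\|^2}
$$

be the reflection in $v^\perp$. Then $B_{\xi_t}Q=B_{\xi_t}$ for every $t$, and $Q$ preserves norms. Hence $f(Qx;\xi_t)=f(x;\xi_t)$, and so

$$
f^{UQ}(\cdot;\xi_t)=f^U(\cdot;\xi_t)\qquad(1\le t\le T).
$$

The estimator receives identical input under $U$ and under $UQ$, so its output satisfies $\hat x(UQ)=\hat x(U)$. For $z(U)=U^\top\hat x(U)$, this reads $z(UQ)=Qz(U)$.

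The Haar probability measure on $O(n)$ is invariant under $U\mapsto UQ$. Using this invariance and then convexity,

$$
\begin{aligned}
\int F(z(U))\,dU
&=\int\frac{F(z(U))+F(Qz(U))}2\,dU\\
&\ge\int F\Big(\frac{z(U)+Qz(U)}2\Big)\,dU
\ \ge\ F^*+\frac a{32}.
\end{aligned}
$$

The last step is Lemma 3, since $z+Qz$ is orthogonal to $v$ for every $z$.

Now average over the indices and the seed. By Tonelli's theorem, the expected error averaged over $U$ is at least $a/32$. It is therefore at least $a/32$ for some $U$. ∎

**Remark 1.** The bound is not caused by rare large errors. At least one of $z(U)$ and $z(UQ)$ always has error at least $\Delta$. So on some problem of the family, the error is at least $\Delta$ with probability at least $1/2$.

**Remark 2.** For fixed $T,\sigma,R$, both $\Delta$ and the strong convexity parameter $2\Delta/R^2$ tend to infinity with $L$. Thus no finite error bound can depend only on $T$, $\sigma$, $R$ and a prescribed lower bound on the strong convexity.

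## 4 The Stochastic Proximal Method

We now show that the method of [1] attains the exponent of Theorem 1. Only its step sizes change.

> **Algorithm 1 (stochastic proximal method).**
> **Input:** a starting point $x_0$ and numbers $\lambda_0>\lambda_1>\dots>\lambda_T>0$.
> **For** $t=1,\dots,T$: draw $\xi_t$, set $\eta_t=\lambda_{t-1}-\lambda_t$, and compute
> $$x_t=\arg\min_z\Big\{f(z;\xi_t)+\frac{d^2(x_{t-1},z)}{2\eta_t}\Big\}.$$
> **Output:** $x_T$.

The update is equivalent to the implicit equation $x_{t-1}=\operatorname{Exp}_{x_t}(\eta_t\operatorname{grad}f(x_t;\xi_t))$ used in [1].

The analysis tracks a Moreau envelope whose parameter decreases with each step. The following inequality needs no smoothness.

**Lemma 4.** *Let Assumption 1 hold. Fix $x\in\mathcal M$ and $\eta,\lambda>0$, and let $x^+$ be the result of one stochastic proximal step of size $\eta$ from $x$. Then*

$$
\mathbb EF_\lambda(x^+)\le F_{\lambda+\eta}(x)+\frac{\eta^2\sigma^2}{2\lambda}.
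$$

*Proof.* Define

$$
h_\xi=f(\cdot;\xi)+\frac{d^2(x,\cdot)}{2\eta},\qquad h=F+\frac{d^2(x,\cdot)}{2\eta}.
$$

The point $x^+$ minimizes $h_\xi$. Let $p$ minimize $h$. Since $\operatorname{grad}h(p)=0$,

$$
\zeta:=\operatorname{grad}h_\xi(p)=\operatorname{grad}f(p;\xi)-\operatorname{grad}F(p).
$$

The point $p$ is deterministic, so $\mathbb E\|\zeta\|^2\le\sigma^2$.

Apply the $(1/\eta)$-strong $g$-convexity of $h_\xi$ at $p$ and at $x^+$. For every $z$,

$$
h_\xi(x^+)\ge h_\xi(p)-\|\zeta\|\,d(p,x^+)+\frac{d^2(p,x^+)}{2\eta}\ge h_\xi(p)-\frac\eta2\|\zeta\|^2,
$$

$$
h_\xi(z)\ge h_\xi(x^+)+\frac{d^2(x^+,z)}{2\eta}.
$$

For deterministic $z$, combining these and taking expectations gives

$$
\mathbb E\,d^2(x^+,z)\le2\eta\big(h(z)-h(p)\big)+\eta^2\sigma^2. \tag{4}
$$

Now fix $w\in\mathcal M$ and put $\theta=\lambda/(\lambda+\eta)$. Let $z=\operatorname{Exp}_p(\theta\operatorname{Exp}_p^{-1}w)$. Convexity along this geodesic, together with $h(p)\ge F(p)$, yields

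$$
F(z)\le F(p)+\theta\big(F(w)-F(p)\big),\qquad
h(z)-h(p)\le\theta\Big(F(w)-F(p)+\frac{d^2(x,w)}{2\eta}\Big).
$$

Use $z$ as a candidate in the definition of $F_\lambda(x^+)$ and apply (4). Since $\theta(1+\eta/\lambda)=1$,

$$
\begin{aligned}
\mathbb EF_\lambda(x^+)
&\le F(z)+\frac\eta\lambda\big(h(z)-h(p)\big)+\frac{\eta^2\sigma^2}{2\lambda}\\
&\le F(w)+\frac{d^2(x,w)}{2(\lambda+\eta)}+\frac{\eta^2\sigma^2}{2\lambda}.
\end{aligned}
$$

Minimizing over $w$ finishes the proof. ∎

The cost of step $t$ is at most $\sigma^2\lambda_{t-1}^2/(2\lambda_t)$. In suitable units, one sample can therefore square the envelope parameter at bounded cost. This mirrors the squaring of the weights $b_k$ in Section 3.

Choose an integer $K\in\{1,\dots,T\}$ and any number $A\ge1$. Put $m=T-K+1$ and $c=R/(\sigma Am^{3/2})$, and define

$$
\lambda_t=c\,(m-t)^2\quad(0\le t\le m-1),\qquad
\lambda_{m-1+k}=c\,2^{-k}A^{2-2^{k+1}}\quad(0\le k\le K). \tag{5}
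$$

The two formulas agree at $t=m-1$, and the sequence is strictly decreasing.

**Theorem 2.** *Let Assumption 1 hold on a Hadamard manifold, and let $F$ be $L$-smooth. Algorithm 1 with the schedule (5) satisfies*

$$
\mathbb EF(x_T)-F^*\le\frac{5A\sigma R}{\sqrt{T-K+1}}\Big(1+\kappa A^{1-2^{K+1}}\Big). \tag{6}
$$

*If $\kappa\ge1$, the choice $A=\kappa^{1/(2^{K+1}-1)}$ gives*

$$
\mathbb EF(x_T)-F^*\le\frac{10\,\sigma R}{\sqrt{T-K+1}}\,\kappa^{1/(2^{K+1}-1)}. \tag{7}
$$

*The choice $A=2$ and $K=\lceil T/2\rceil$ does not use $L$, and it gives*

$$
\mathbb EF(x_T)-F^*\le\frac{15}{\sqrt T}\Big(\sigma R+LR^2\,2^{-2^{T/2}}\Big). \tag{8}
$$

*Proof.* Apply Lemma 4 at each step, conditionally on the earlier samples. Since $F_{\lambda_0}(x_0)\le F^*+R^2/(2\lambda_0)$,

$$
\mathbb EF_{\lambda_T}(x_T)-F^*\le\frac{R^2}{2\lambda_0}+\frac{\sigma^2}2\sum_{t=1}^T\frac{\eta_t^2}{\lambda_t}.
$$

For $1\le t\le m-1$, put $j=m-t\ge1$. Then $\eta_t^2/\lambda_t=c(2j+1)^2/j^2\le9c$.

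For $t=m-1+k$ with $1\le k\le K$,

$$
\frac{\eta_t^2}{\lambda_t}\le\frac{\lambda_{t-1}^2}{\lambda_t}=c\,2^{2-k}A^2 .
$$

The whole sum is thus at most $9c(m-1)+4cA^2\le9cmA^2$. Substituting $\lambda_0=cm^2$ and the value of $c$ gives

$$
\mathbb EF_{\lambda_T}(x_T)-F^*\le\frac{A\sigma R}{2\sqrt m}+\frac{9A\sigma R}{2\sqrt m}=\frac{5A\sigma R}{\sqrt m}. \tag{9}
$$

The schedule also satisfies

$$
\lambda_T\le\frac{R}{\sigma\sqrt m}\,A^{1-2^{K+1}}. \tag{10}
$$

Smoothness enters only now. Proposition 2 in the Appendix gives $F-F^*\le(1+L\lambda_T)(F_{\lambda_T}-F^*)$. With (9) and (10), this proves (6), and (7) follows by substitution.

For (8), use $m\ge T/2$, $2^{K+1}-1\ge2^{T/2}$ and $10\sqrt2\le15$. ∎

### 4.1 The Sample Complexity

Let $T(\varepsilon)$ be the least $T\ge1$ with $\mathcal E_T\le\varepsilon$.

**Corollary 1.** *For all $T\ge1$ and $\kappa\ge1$,*

$$
\frac{\sigma R}{32\sqrt T}\,\kappa^{1/(2^{T+1}-1)}\le\mathcal E_T\le10\,\sigma R\,\kappa^{1/(2^{T+1}-1)}. \tag{11}
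$$

*Suppose further that $\kappa\ge4$, and put $\Lambda=\log_2\log_2\kappa$. Then $\mathcal E_T=\Theta(\sigma R/\sqrt T)$ for $T\ge2\Lambda$. For $0<\varepsilon\le\sigma R$,*

$$
\max\Big\{\frac{\sigma^2R^2}{1024\,\varepsilon^2},\ \Lambda-\log_2(10+\log_2\Lambda)\Big\}
\le T(\varepsilon)\le\frac{400\,\sigma^2R^2}{\varepsilon^2}+\Lambda+1 . \tag{12}
$$

*In this range, $T(\varepsilon)=\Theta(\sigma^2R^2/\varepsilon^2+\Lambda)$ with universal constants. If $\varepsilon/(\sigma R)\in(0,1]$ is fixed and $\kappa\to\infty$, then $T(\varepsilon)/\Lambda\to1$.*

*Proof.* Theorem 1 and (7) with $K=T$ give (11).

If $K\ge\Lambda$, then $\kappa^{1/(2^{K+1}-1)}\le2$, so (7) gives $\mathcal E_T\le20\sigma R/\sqrt{T-K+1}$. Taking $K=\lceil T/2\rceil$ proves the claim for $T\ge2\Lambda$. Taking $K=\lceil\Lambda\rceil$ and $T-K+1=\lceil400\sigma^2R^2/\varepsilon^2\rceil$ proves the upper bound in (12).

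Conversely, suppose $\mathcal E_T\le\varepsilon\le\sigma R$. The lower bound in (11) gives both

$$
T\ge\frac{\sigma^2R^2}{1024\,\varepsilon^2}\qquad\text{and}\qquad\kappa^{1/(2^{T+1}-1)}\le32\sqrt T.
$$

The second inequality implies $\log_2\kappa\le2^T(10+\log_2T)$, that is,

$$
\Lambda\le T+\log_2(10+\log_2T).
$$

If $T\le\Lambda$, this gives $T\ge\Lambda-\log_2(10+\log_2\Lambda)$. If $T>\Lambda$, the same bound is trivial. The last display also gives $\Lambda\le5T$, and the remaining claims follow. ∎

### 4.2 Lipschitz Objectives

The same arguments apply when the slope of $F$ is bounded and its smoothness is not. Let $\mathcal E_T^{\mathrm{Lip}}$ be defined as in Definition 1, with "$L$-smooth" replaced by "$G$-Lipschitz".

**Corollary 2.** *For $T\ge1$ and $G\ge\sigma$,*

$$
\frac{\sigma R}{32\sqrt T}\Big(\frac G\sigma\Big)^{2^{-T}}
\le\mathcal E_T^{\mathrm{Lip}}
\le\min_{1\le K\le T}\frac{6\,\sigma R}{\sqrt{T-K+1}}\Big(\frac G\sigma\Big)^{2^{-K}}.
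$$

*Proof.* For the lower bound, take $\mu=0$ in (1), and choose the parameter $\kappa$ of the construction so that $A=(G/\sigma)^{2^{-T}}$. By Lemma 2, the rescaled objective is $G$-Lipschitz. Lemma 3 and the reflection argument apply unchanged.

For the upper bound, note that for all $x,z$,

$$
F(x)\le F(z)+G\,d(x,z)\le F(z)+\frac{d^2(x,z)}{2\lambda}+\frac{G^2\lambda}2 .
$$

Hence $F\le F_\lambda+G^2\lambda/2$. Use the schedule (5) with $A=(G/\sigma)^{2^{-K}}$. Then (10) gives $G^2\lambda_T\le A\sigma R/\sqrt m$. Combine this with (9), whose proof did not use smoothness. ∎

## 5 Conclusion

For $g$-convex losses with bounded gradient variance, the smoothness assumption in the stochastic theorem of [1] cannot simply be dropped from a dimension-free guarantee. Its cost can, however, be reduced to an additive term of about $\log_2\log_2(LR/\sigma)$ samples. High-dimensional Euclidean problems force this cost on every estimator. One exact proximal step per sample achieves it on every Hadamard manifold, with no bound on the curvature or the domain.

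These results count samples, and they do not account for the arithmetic cost of a proximal step. They also leave one gap. For $T<2\log_2\log_2\kappa$, the two sides of (11) agree in the exponent of $\kappa$ but differ by a factor of order $\sqrt T$. We do not know the exact prefactor in that range.

## References

1. Y. Shu, J. Jiang, L. Shi, T. Wang. Revisit first-order methods for geodesically convex optimization. arXiv:2504.06814 (2025).
2. H. Zhang, S. Sra. First-order methods for geodesically convex optimization. COLT (2016).
3. I. D. Berg, I. G. Nikolaev. Quasilinearization and curvature of Aleksandrov spaces. Geom. Dedicata 133 (2008).
4. M. Bačák. Computing medians and means in Hadamard spaces. SIAM J. Optim. 24 (2014).
5. S. Ohta, M. Pálfia. Discrete-time gradient flows and law of large numbers in Alexandrov spaces. Calc. Var. Partial Differential Equations 54 (2015).
6. N. Pischke. Weak convergence of the stochastic proximal point method in metric spaces. arXiv:2605.20805 (2026).
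7. C. Criscitiello, N. Boumal. Curvature and complexity: Better lower bounds for geodesically convex optimization. COLT (2023).
8. C. Criscitiello. Tight lower bounds for Lipschitz geodesically convex optimization on hyperbolic space. arXiv:2610.26815 (2026).
9. W. Wu, H. Zhang, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, Z. Lin. Geodesically convex optimization in hyperbolic space: Matching lower bounds. arXiv:2610.12184 (2026).
10. A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley (1983).
11. G. Lan. An optimal method for stochastic composite optimization. Math. Program. 133 (2012).
12. S. Shalev-Shwartz, O. Shamir, N. Srebro, K. Sridharan. Stochastic convex optimization. COLT (2009).
13. D. J. Foster, A. Sekhari, O. Shamir, N. Srebro, K. Sridharan, B. Woodworth. The complexity of making the gradient small in stochastic convex optimization. COLT (2019).
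14. H. Liu, J. Tong. Metric entropy-free sample complexity bounds for sample average approximation in convex stochastic programming. arXiv:2401.00664.
15. B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS (2016).
16. D. Davis, D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. SIAM J. Optim. 29 (2019).
17. M. Zamani, F. Glineur. Exact convergence rate of the last iterate in subgradient methods. arXiv:2307.11134 (2023).
18. K. K. T. Vaidyan, M. P. Friedlander, A. Alacaoglu. Convergence rate of the last iterate of stochastic proximal algorithms. arXiv:2602.05489 (2026).
19. V. Feldman, T. Koren, K. Talwar. Private stochastic convex optimization: Optimal rates in linear time. STOC (2020).
20. V. Perchet, P. Rigollet, S. Chassang, E. Snowberg. Batched bandit problems. Ann. Statist. 44 (2016).

## Appendix: Some Known Facts

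**Proposition 2.** *Let $F$ be $g$-convex and $L$-smooth, with minimum $F^*$. For all $x$ and $\lambda>0$,*

$$
F(x)-F^*\le(1+L\lambda)\big(F_\lambda(x)-F^*\big).
$$

*Proof.* Applying smoothness between $z$ and $\operatorname{Exp}_z(-\operatorname{grad}F(z)/L)$ gives $\|\operatorname{grad}F(z)\|^2\le2L(F(z)-F^*)$. By smoothness and Young's inequality,

$$
\begin{aligned}
F(x)-F^*
&\le F(z)-F^*+\frac\lambda2\|\operatorname{grad}F(z)\|^2+\Big(\frac1{2\lambda}+\frac L2\Big)d^2(x,z)\\
&\le(1+L\lambda)\Big(F(z)-F^*+\frac{d^2(x,z)}{2\lambda}\Big).
\end{aligned}
$$

Minimize over $z$. ∎

**Proposition 3.** *The Huber function of Section 3.1 has gradient $\nabla H(w)=w/\max\{a,\|w\|\}$. This gradient has norm at most $1$, is $(1/a)$-Lipschitz, and satisfies*

$$
\|\nabla H(w')-\nabla H(w)\|\le\frac{2\|w'-w\|}{\max\{a,\|w\|\}}.
$$

*Proof.* The formula follows by differentiation. It identifies $\nabla H(w)$ with the projection of $w/a$ onto the unit ball, which gives the norm and Lipschitz bounds.

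Put $r=\max\{a,\|w\|\}$ and $r'=\max\{a,\|w'\|\}$. Then

$$
\frac{w'}{r'}-\frac wr=\frac{w'-w}r+\frac{w'}{r'}\cdot\frac{r-r'}r .
$$

The last claim follows from $\|w'\|\le r'$ and $|r-r'|\le\|w'-w\|$. ∎
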